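# Federated Learning for Linearly Parameterized Diffusion Models in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) can use the samples that a diffusion model generates to counter non-IID client data. The existing convergence analysis of this approach assumes that those samples already follow the global distribution. We prove that generation helps without that assumption. We consider denoisers that are affine in $d$ trainable parameters, with arbitrary bounded features and targets of finite second moment. A pool of $m$ IID samples is split in any way among $N$ clients, all of which join every round. Our polynomial-time algorithm, FedDraft, returns a single model whose expected squared Hellinger distance from the data distribution is $O(\mathcal E^*)+\tilde O(Nd/m)$. Here $\mathcal E^*$ is the smallest variational gap over a ball of parameters. The algorithm uses polylogarithmically many rounds, each with $\tilde O(d)$ numbers per client. It needs no bound on heterogeneity and no lower bound on curvature. When each of the $T$ denoising steps has its own parameters, a second algorithm, FedDraft+, attains the centralized rate $O(\mathcal E^*)+\tilde O(d/m)$ in $\tilde O(T)$ rounds, with $\tilde O(d)$ numbers per client in total. Finally, we construct instances on which FedAvg, FedProx and SCAFFOLD with preset hyperparameters need at least $d$ rounds for an accuracy that FedDraft reaches in $\operatorname{polylog}(d)$ rounds.

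## I. Introduction

Diffusion models [2] are often needed where data cannot be pooled, and where different owners hold very different parts of the population. Generic FL methods [3]–[5] treat the denoising loss like any other loss. Peng et al. [1] observed that a diffusion model offers an additional resource. In their algorithm, FedDDPM, clients first upload locally trained models. The server samples an auxiliary dataset from these models and uses it to correct the global model.

Their theory does not explain why this works. Assumption 4 of [1] takes the auxiliary data to follow the global distribution, in which case the server could train alone. Their own CIFAR10 experiment points the other way: auxiliary data alone give an FID of 47.3, FedAvg gives 35.3, and the combination gives 21.7. The two distributions can differ even with unlimited data. If $\mathcal N(0,1)$ is split by sign and each of two clients fits $\mathcal N(w,1)$, the mixture of the local models has variance $1+2/\pi$.

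This leaves a basic question. *Does the ability to generate make a model cheaper to train federatedly, even when the generated data are wrong?*

We show that it does for denoisers that are affine in their trainable parameters. Examples are a frozen backbone with a trainable output layer, a random-feature model, and a linearized network. Training is then a distributed least-squares problem. In general, such problems are expensive because the server does not know the pooled covariance of the inputs. In a diffusion model, however, the inputs of one step are the outputs of the previous step, so the server can try to generate them.

We use generated paths only to precondition the regression, so they supply no targets. We then prove a dichotomy. Either they precondition almost all of the real data, or the attempt produces a generator with a higher likelihood. A mixture of local models is within about $\log N$ nats per sample of the best global model, however the data are split. The second outcome therefore cannot occur many times.

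The paper makes three contributions.

1. For affine denoisers and full participation, FedDraft reaches error $O(\mathcal E^*)+\tilde O(Nd/m)$ in polylogarithmically many rounds of nearly model size (Theorem 1). The error is measured on the generated distribution, and the guarantee holds for every partition of the data.
2. When the denoising steps have separate parameters, FedDraft+ removes the factor $N$ (Theorem 2). It uses $\tilde O(T)$ rounds, but its total communication per client is within logarithmic factors of one model upload.
3. On exactly realizable instances with two clients, FedAvg, FedProx and SCAFFOLD with preset hyperparameters need at least $d$ rounds to reach error $o(1/d)$, for any number of local steps (Theorem 3).

Section II discusses earlier work. Sections III and IV describe and analyze FedDraft. Section V treats FedDraft+, Section VI gives the comparison with the baselines, and Section VII concludes. The lemmas are proved in the Appendix.

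## II. Related Work

### A. Diffusion Models

Centralized theory converts denoising error into sampling error [6] and gives statistical rates [7]. We work directly with the variational objective of [2], viewed as a likelihood on noising paths. Our statistical tools are standard: the likelihood–Hellinger inequality for finite families [8], and the Gaussian mixture argument for self-normalized sums [9].

### B. Federated Learning

For heterogeneous convex quadratics, broad classes of methods need a number of rounds polynomial in the condition number or the inverse accuracy [10], [11]. For arbitrary protocols, least squares with relative error needs $\Omega(d^2)$ bits [12]. Ghadiri et al. [13] achieve $\tilde O(Nd+d^2)$ communication at constant accuracy and precision.

Statistical preconditioning reduces the number of rounds when the server holds a sample from the target distribution [14], [15], or a proxy loss with a similar Hessian [16]. We assume neither. Natural gradient methods [17] also take curvature from a model's own distribution. Our task is to make this reliable when the model is far from the data.

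Our filtering routine adapts the sketched matrix-power filters of robust statistics [18], [19], including a trace inequality from [20]. Those filters assume well-behaved inliers. Ours compares two samples, neither of which is assumed to be clean, and it truncates paths instead of deleting points.

### C. Integrating FL with Generative Models

The local warm-up and the server-side auxiliary data come from [1], which proves an inverse-square-root rate to stationarity. Moleri et al. [21] bound the error of a mixture of local generators by the average local error. Zheng et al. [22] optimize the mixing weights and bound downstream risk by the remaining distribution mismatch. These errors need not vanish when only the pooled distribution fits the model class. Wu and Huang [23] prove oracle inequalities for personalized federated diffusion with neural scores, in which the optimization gap remains as an additive term.

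Refitting on the uncovered part of the data resembles boosting of generators [24], and the step-by-step order of FedDraft+ resembles forward training in imitation learning [25]. To our knowledge, no earlier work proves a distributional guarantee for federated diffusion training in polylogarithmically many rounds of nearly model size without conditions on heterogeneity or conditioning.

## III. The FedDraft Algorithm

### A. Preliminaries

*1) Diffusion models.* Let $\lambda$ be a data distribution on $\mathbb R^D$ with a density. The forward process starts at $\xi_0\sim\lambda$ and sets $\xi_t=\sqrt{1-\beta_t}\,\xi_{t-1}+\sqrt{\beta_t}\,\epsilon_t$, with $\beta_t\in(0,1]$ and independent standard Gaussian $\epsilon_t$. We list a path in the order of generation, $x_t=\xi_{T-t}$, and write $P$ for the law of $x=(x_0,\dots,x_T)$.

The model $P_w$ draws $x_0\sim\mathcal N(0,I)$ and then

$$
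x_{t+1}=\mu_t(x_t)+\Gamma_t\big(\Phi_t(x_t)w+z_t\big),\qquad z_t\sim\mathcal N(0,I).\tag{1}
$$

The measurable maps $\mu_t:\mathbb R^D\to\mathbb R^D$ and $\Phi_t:\mathbb R^D\to\mathbb R^{D\times d}$ and the invertible matrices $\Gamma_t$ are public. This includes the DDPM sampler with any noise predictor that is affine in $w$. Let $\lambda_w$ be the law of $x_T$ under $P_w$.

Up to a constant, the negative log-likelihood of step $t$ is

$$
\ell_t(w;x)=\tfrac12\|y_t(x)-\Phi_t(x_t)w\|^2,\qquad y_t(x)=\Gamma_t^{-1}\big(x_{t+1}-\mu_t(x_t)\big).
$$

The *variational gap* $\mathcal E(w)=\mathrm{KL}(P\|P_w)$ is the population variational loss minus the entropy of $\lambda$. It includes the approximation, discretization and initialization errors.

Lowercase letters denote densities, and $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2\le2$. We use that $h$ is a metric, that it does not increase under marginalization, and that $|\sqrt{P(U)}-\sqrt{Q(U)}|\le h(P,Q)$ for every event $U$.

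*2) Federated learning.* There are $m\ge2$ samples, held by $N\le m$ clients. Each client draws one forward path per sample and keeps it. Let $\mathcal D_i$ be the set of paths of client $i$, and let $\hat P$ be the empirical distribution of all $m$ paths. In one round, the server broadcasts a message and every client replies.

### B. Algorithm Description

A *rule* is a stopping time $\rho(x)\in\{0,\dots,T\}$: whether $\rho(x)\le t$ is determined by $x_0,\dots,x_t$. The steps $t<\rho(x)$ are *accepted*. A path is *stopped* if $\rho(x)<T$.

For path laws $Q,Q'$ with positive densities and initial law $\mathcal N(0,I)$, the *splice* $Q\oplus_\rho Q'$ uses the conditional law of $x_{t+1}$ given $x_0,\dots,x_t$ under $Q$ when $t<\rho(x)$, and under $Q'$ otherwise.

Our rules are minima of *cuts*. For a matrix $V$ with $d$ rows and a threshold $\theta$, the cut is

$$
\sigma_{V,\theta}(x)=\min\Big\{t<T:\sum_{s\le t}\|\Phi_s(x_s)V\|_F^2>\theta\Big\},
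$$

with value $T$ if the set is empty. For an empirical path distribution $\pi$, define

$$
H_\pi(\rho)=\nu I+\mathbb E_\pi\sum_{t<\rho(x)}\Phi_t(x_t)^\top\Phi_t(x_t).
$$

The accepted loss and its regularized version are

$$
L_\rho(w)=\mathbb E_{\hat P}\sum_{t<\rho(x)}\ell_t(w;x),\qquad F_\rho(w)=L_\rho(w)+\tfrac\nu2\|w\|^2 .
$$

The Hessian of $F_\rho$ is $H_{\hat P}(\rho)$. We write $\|V\|_H^2=\operatorname{tr}(V^\top HV)$.

*Parameters.* Let $\Lambda\ge1$ be the scale bound of Assumption 3 below, and let $\mathsf L=\log(2mdT\Lambda)$. The notation $\tilde O$ hides powers of $\mathsf L$. For a sufficiently large absolute constant $C_0$, set

$$
\begin{gathered}
\nu=\frac1{m\Lambda^2},\quad b=\lceil\log_2(4m\Lambda^4)\rceil,\quad k=\lceil\log_2(2d)\rceil,\quad n=\lceil(2k+1)\log b\rceil,\\
G=100bn,\quad\gamma=400G,\quad R=2\gamma^2,\quad r=\lceil C_0\mathsf L\rceil,\quad K=\lceil12\log(2N)\rceil .
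\end{gathered}
$$

Let $M=\lceil20mdr\Lambda^2\rceil$, and let $\mathcal G$ be the set of multiples of $1/M$ in $[-M,M]$. The operation $\operatorname{round}$ moves each entry to the nearest point of $\mathcal G$.

**Algorithm 1: FedDraft.** Start with $w=0$ and $\rho\equiv0$. Run $\lceil\log_2m\rceil$ phases as follows, then output $\hat w=w$.

1. *Warm-up.* Client $i$ forms the loss of its unaccepted steps, $f_i(v)=\sum_{x\in\mathcal D_i}\sum_{t\ge\rho(x)}\ell_t(v;x)$, and uploads
$$v_i=\operatorname{round}\Big(\arg\min_v\ f_i(v)+\frac{\|v\|^2}{2\Lambda^2}\Big).$$
2. The server forms the *draft* $Q=\frac1N\sum_iP_w\oplus_\rho P_{v_i}$.
3. For $j=1,\dots,K$, compute $(w^j,\rho^j)=\mathrm{Correct}(Q)$ and update $Q\leftarrow P_{w^j}\oplus_{\rho^j}Q$.
4. Replace $(w,\rho)$ by the pair $(w^j,\rho^j)$ with the smallest $\hat P(\rho^j<T)$.

**Algorithm 2: Correct$(Q)$.** The server draws $m$ fresh paths from $Q$, with empirical distribution $\hat Q$. Initialize local variables $w=0$ and $\rho\equiv T$. Make $b$ passes as follows, then return $(\operatorname{round}(w),\rho)$.

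1. Fix $B=H_{\hat Q}(\rho)$ and call $\mathrm{Filter}(\hat P,\hat Q,B^{-1/2})$.
2. Fix $H=H_{\hat P}(\rho)$. Repeat $R$ times: $w\leftarrow w-\gamma^{-1}B^{-1}\nabla F_\rho(w)$.
3. With $E=(I-\gamma^{-1}B^{-1/2}HB^{-1/2})^R$, call $\mathrm{Filter}(\hat Q,\hat P,2\sqrt\gamma\,B^{-1/2}E)$.

**Algorithm 3: Filter$(\pi,\pi',W)$.** This routine modifies the current rule $\rho$. Repeat $n$ times:

1. Let $A=W^\top H_\pi(\rho)W$. Draw $Z\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/r)$ entries, and set $V=\operatorname{round}(WA^kZ/\|A^kZ\|_F)$.
2. Give each path the score $S(x)=\sum_{t<\rho(x)}\|\Phi_t(x_t)V\|_F^2$.
3. Choose the smallest $\theta\in\{1,2,4,\dots,2^b\}$ such that $\pi(S>\theta)\ge G\,\pi'(S>\theta)$.
4. Update $\rho\leftarrow\min(\rho,\sigma_{V,\theta})$. Label this cut *real* if $\pi=\hat P$ and *synthetic* otherwise.

The analysis shows that these steps are well defined with high probability. If one is not, the algorithm outputs $0$.

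In the first phase, the draft is the uniform mixture of the local models, essentially the generator used in [1]. Later warm-ups fit only the steps that were not accepted.

Algorithms 2 and 3 access the real data through gradients, Hessian products and counts. Each is a sum over clients and costs one round. The matrices $H$, $E$ and $A$ are never formed; they are only applied to $d\times r$ matrices. Clients store the cuts, so they can evaluate earlier rules. They receive neither synthetic paths nor other clients' local models. The server samples a draft step by step, obtaining the conditional laws of the mixture by Bayes' rule.

## IV. Convergence Analysis of FedDraft

**Assumption 1 (Affine denoiser).** The model has the form (1).

**Assumption 2 (Arbitrary partition).** The $m$ pooled samples are IID from $\lambda$. Their assignment to clients is arbitrary and may depend on their values.

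**Assumption 3 (Finite scale).** A number $\Lambda\ge1$ is known such that $\sum_t\|\Phi_t(x_t)\|_{\rm op}^2\le\Lambda^2$ for every path and $\mathbb E_P\sum_t\|y_t\|^2\le\Lambda^2$.

Assumption 2 covers the shard and Dirichlet partitions of [1]. Only $\log\Lambda$ enters our bounds. Define

$$
\mathcal E^*=\min_{\|w\|\le\Lambda}\mathcal E(w),
$$

the gap that centralized training over this ball attains with unlimited data. We may assume that it is finite. Let $w^\circ$ be a minimizer and put $P_\circ=P_{w^\circ}$.

**Theorem 1.** *Under Assumptions 1–3, with full participation, the output of FedDraft satisfies*

$$
\mathbb E\,h^2(\lambda,\lambda_{\hat w})\le\mathbb E\,h^2(P,P_{\hat w})\le C\mathcal E^*+\tilde O\!\left(\frac{Nd}{m}\right)
$$

*for an absolute constant $C$. The algorithm uses $O(\mathsf L^{10})$ rounds. In each round, each client sends and receives $O(d\mathsf L)$ numbers. Given evaluations of $\mu_t$ and $\Phi_t$, it runs in time polynomial in $m,d,D,T$ and $\log\Lambda$.*

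The proof uses four lemmas. The first two show that Correct solves the regression on the accepted steps, however poor the draft is.

**Lemma 1.** *Suppose that $W$ is invertible and $W^\top H_{\pi'}(\rho)W\preceq I$ when $\mathrm{Filter}(\pi,\pi',W)$ starts. Then a threshold exists in every iteration. Except with probability $2n(mT+2)d\,e^{-r/32}$, the final rule satisfies $W^\top H_\pi(\rho)W\preceq(\gamma/2)I$.*

We say that the filter *fails* in the exceptional case.

**Lemma 2.** *In a call to Correct, each filter meets the hypothesis of Lemma 1 if no earlier one has failed. Suppose that none fails, and that $\zeta\in[3/\sqrt m,5]$ satisfies $\|\nabla F_\rho(w^\circ)\|_{H_{\hat P}(\rho)^{-1}}\le\zeta$ for every rule visited. Then the returned pair satisfies*

$$
F_\rho(w)\le F_\rho(w^\circ)+7.5\,\zeta^2 .
$$

For the statistical lemmas, define

$$
\widehat{\mathcal E}(Q)=\mathbb E_{\hat P}\log\frac pq,\qquad\kappa=\widehat{\mathcal E}(P_\circ).
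$$

These quantities appear only in the analysis.

Let $\mathcal R$ consist of the rule $0$ and the rules given by lists of at most $2bn$ labelled cuts, with $V\in\mathcal G^{d\times r}$ and $\theta\in\{1,2,\dots,2^b\}$ dyadic. For such a list, split $U=\{\rho<T\}$ into $U_{\rm re}$ and $U_{\rm sy}$, according to the label of the first cut that attains the minimum $\rho(x)$.

Let $\mathcal Q$ be the following family of laws. Start from $P_w$ or from $\frac1N\sum_iP_w\oplus_\rho P_{v_i}$. Then apply at most $K+1$ operations of the form $Q\mapsto P_{w'}\oplus_{\rho'}Q$ or $Q\mapsto Q\oplus_{\rho'}P_{w'}$. All weights range over $\mathcal G^d\cup\{w^\circ\}$ and all rules over $\mathcal R$. Both families are fixed before any data are drawn, and

$$
\log|\mathcal R|=\tilde O(d),\qquad\log|\mathcal Q|=\tilde O(Nd).
$$

**Lemma 3.** *There is a deterministic $\eta=\tilde O(Nd/m)$, with $\eta\ge N/m$, such that the following hold together with probability $1-O(1/m)$.*

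- *(a) $\widehat{\mathcal E}(Q)\ge h^2(P,Q)-\eta$ for all $Q\in\mathcal Q$.*
- *(b) $\|\nabla L_\rho(w^\circ)\|^2_{H_{\hat P}(\rho)^{-1}}\le2(\kappa+\eta)$ for all $\rho\in\mathcal R$.*
- *(c) For every list of cuts in $\mathcal R$ and each $U'\in\{U,U_{\rm re},U_{\rm sy}\}$, we have $|\hat P(U')^{1/2}-P(U')^{1/2}|\le\sqrt\eta$. The same holds for $\hat Q$ and $Q$ in every call to Correct.*
- *(d) $\mathbb E_{\hat P}\sum_t\|y_t\|^2\le m\Lambda^2$.*

The last lemma is the link between optimization and generation. If many paths are stopped, the draft must already be wrong on the accepted steps, which are the steps that Correct has just learned.

**Lemma 4.** *Suppose that Lemma 3(c) holds and no filter fails. Then the rule returned by $\mathrm{Correct}(Q)$ satisfies*

$$
\hat P(\rho<T)\le6\,h^2(P,\,Q\oplus_\rho P_\circ)+23\eta .
$$

**Proof of Theorem 1.** Every matrix $H_\pi(\rho)$ lies between $\nu I$ and $2\Lambda^2I$. By the choice of $M$, for a $d$-row matrix $V$ with at most $r$ columns and entries in $[-M,M]$,

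$$
\|\operatorname{round}(V)-V\|_{H}\le1/m\qquad\text{whenever }0\preceq H\preceq2\Lambda^2I.\tag{2}
$$

Call the run *good* if the conclusions of Lemma 3 hold and no filter fails. For large enough $C_0$, this has probability $1-O(1/m)$.

Consider a good run and put $\varepsilon=\kappa+2\eta$. Lemma 3(a) gives $\kappa\ge-\eta$, so $\varepsilon\ge\eta\ge1/m$. We show that $h^2(P,P_{\hat w})=O(\varepsilon)$. This is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$.

*Step 1: the accepted steps are learned.* By Lemma 3(b), every $\rho\in\mathcal R$ satisfies

$$
\|\nabla F_\rho(w^\circ)\|_{H_{\hat P}(\rho)^{-1}}\le\sqrt{2\varepsilon}+\sqrt\nu\,\Lambda\le3\sqrt\varepsilon.\tag{3}
$$

Apply Lemma 2 with $\zeta=3\sqrt\varepsilon$ and use $\nu\|w^\circ\|^2\le\varepsilon$. Every pair returned by Correct then satisfies

$$
L_\rho(w)\le L_\rho(w^\circ)+68\varepsilon.\tag{4}
$$

The initial pair, with $\rho\equiv0$, also satisfies (4). Since $\ell_t$ is a negative log-likelihood up to a constant, (4) implies

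$$
\widehat{\mathcal E}(P_w\oplus_\rho Q')\le\widehat{\mathcal E}(P_\circ\oplus_\rho Q')+68\varepsilon\qquad\text{for every }Q'.\tag{5}
$$

*Step 2: the warm-up has small excess loss.* Let a phase start from $(w,\rho)$, with $u=\hat P(\rho<T)$. Comparing each local objective with its value at $0$ and using Lemma 3(d), we see that its minimizer has norm at most $m\Lambda^2\le M$. Its Hessian is at most $2m\Lambda^2I$, so by (2), rounding increases it by at most $1/2$. Hence

$$
f_i(v_i)\le f_i(w^\circ)+1 .
$$

On a path held by client $i$, the density of the new draft is at least $1/N$ times that of $P_w\oplus_\rho P_{v_i}$. On a path that is not stopped, the two densities are equal. Together with (5), this gives

$$
\widehat{\mathcal E}(Q)\le u\log N+\widehat{\mathcal E}(P_w\oplus_\rho P_\circ)+\frac Nm\le u\log N+69\varepsilon.\tag{6}
$$

This is the only place where the partition enters the proof.

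*Step 3: stopped paths force progress.* Let $\mathrm{Correct}(Q)$ return $(w^j,\rho^j)$, and put $u_j=\hat P(\rho^j<T)$. We have the identity

$$
\widehat{\mathcal E}(Q)-\widehat{\mathcal E}(P_\circ\oplus_{\rho^j}Q)=\widehat{\mathcal E}(Q\oplus_{\rho^j}P_\circ)-\kappa,
$$

because both sides equal the empirical log-likelihood ratio of $P_\circ$ to $Q$ over the accepted steps. Applying (5), Lemma 3(a) and Lemma 4 in turn,

$$
\begin{aligned}
\widehat{\mathcal E}(Q)-\widehat{\mathcal E}(P_{w^j}\oplus_{\rho^j}Q)
&\ge\widehat{\mathcal E}(Q\oplus_{\rho^j}P_\circ)-\kappa-68\varepsilon\\
&\ge h^2(P,Q\oplus_{\rho^j}P_\circ)-69\varepsilon\\
&\ge u_j/6-73\varepsilon .
\end{aligned}
$$

Sum over the $K$ calls in the phase. The left sides telescope. The first draft obeys (6), and the last has $\widehat{\mathcal E}\ge-\eta$. Since $K\ge12\log N$ and $K\ge9$,

$$
\min_ju_j\le\frac6K\,(u\log N+70\varepsilon)+438\varepsilon\le\frac u2+500\varepsilon .
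$$

After $\lceil\log_2m\rceil$ phases, the final rule therefore has $\hat P(\rho<T)\le1/m+1000\varepsilon=O(\varepsilon)$.

*Step 4: the rule can be discarded.* Let $\bar P=P_{\hat w}\oplus_\rho P_\circ$ and $U=\{\rho<T\}$. By (5) and Lemma 3(a), $h^2(P,\bar P)\le69\varepsilon$. By Lemma 3(c),

$$
\bar P(U)^{1/2}\le\hat P(U)^{1/2}+\sqrt\eta+h(P,\bar P)=O(\sqrt\varepsilon).
$$

The densities of $\bar P$ and $P_{\hat w}$ agree outside $U$, so $h^2(\bar P,P_{\hat w})\le2\bar P(U)$. The triangle inequality gives $h^2(P,P_{\hat w})=O(\varepsilon)$.

*Step 5: expectation.* We have $\mathbb E\kappa=\mathcal E^*$ and $\mathbb Ee^{-m\kappa}\le1$. Thus $\Pr(\kappa<-a)\le e^{-ma}$, and $\mathbb E\max(\kappa,0)\le\mathcal E^*+1/m$. Runs that are not good contribute $O(1/m)$ to the expected error. This proves the error bound.

*Step 6: cost.* Applying $W$ or $W^\top$ takes at most $R$ rounds, so one filter iteration takes $O(kR)$ rounds. A call to Correct takes $O(bnkR)=O(\mathsf L^7\log^3(2\mathsf L))$ rounds, and there are $O(\mathsf L^2)$ calls. Each message contains at most $O(dr+b)$ numbers. All computation consists of polynomially many matrix operations and Gaussian sampling and density evaluations. ∎

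**Remark 1.** If $\mathcal E^*\le\delta$, then $m=\tilde O(Nd/\delta)$ samples give error $O(\delta)$ in $\operatorname{polylog}(NdT\Lambda/\delta)$ rounds. Only the pooled distribution has to be well approximated. The model class may fit every individual client badly.

**Remark 2.** Theorem 1 does not conflict with the lower bounds for general least squares [10], [12]. There, a better predictor need say nothing about the input distribution. Here, a better fit on the accepted steps improves the generator of the later inputs, and Step 3 measures that gain.

**Remark 3.** We count real coordinates, but polylogarithmically many bits per coordinate suffice. The proofs use only that each rounded quantity is a grid point within $1/M$ per entry of its exact value. In a good run, that value results from polylogarithmically many affine maps of polynomial norm, and at most one division by a number no smaller than $\exp(-\mathsf L^{O(1)})$. We have not optimized the constants or the exponent of $\mathsf L$, and we do not claim that they are practical.

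## V. The FedDraft+ Algorithm

The factor $N$ in Theorem 1 pays for overfitting by the local models. It matters when there are many clients with few samples each. When each denoising step has its own parameters, local models can be avoided altogether.

**Assumption 4 (Separate heads).** The parameter is $w=(w_0,\dots,w_{T-1})$, with $w_t\in\mathbb R^{d_t}$, $d_t\ge1$ and $\sum_td_t=d$, and $\Phi_t(x_t)w$ depends only on $w_t$.

**Algorithm 4: FedDraft+.** The server starts $m$ synthetic paths from $\mathcal N(0,I)$. Set $\rho\equiv T$. For $t=0,\dots,T-1$:

1. Run the $b$ passes of Algorithm 2 on block $t$, starting from $w_t=0$ and the current $\rho$. Use the current synthetic paths as $\hat Q$. Restrict every sum over steps to step $t$, including the sum that defines a cut.
2. Set $\hat w_t=\operatorname{round}(w_t)$ and use it to extend the synthetic paths by one step.

A cut at level $t$ now takes the value $t$ or $T$. Stopped paths remain stopped, so each path is cut at most once. This prevents errors from multiplying across the $T$ levels.

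**Theorem 2.** *Under Assumptions 1–4, with full participation and any number of clients, FedDraft+ satisfies*

$$
\mathbb E\,h^2(\lambda,\lambda_{\hat w})\le C\mathcal E^*+\tilde O(d/m)
$$

*for an absolute constant $C$. It runs in polynomial time and uses $\tilde O(T)$ rounds. Each client sends and receives $\tilde O(d)$ numbers in total, and the server uses only sums of client messages.*

**Proof.** We first adjust the families in Lemma 3. A rule is now specified by $2bn$ labelled cuts at each level, together with indices $j_t\in\{0,\dots,2bn\}$. It accepts step $t$ exactly when the path survives all cuts at earlier levels and the first $j_t$ cuts at level $t$. These acceptance events are nested and adapted, so they define a stopping time. The algorithm's final rule has every $j_t=2bn$, and part (c) is needed only for such rules.

Let $\mathcal Q$ consist of $P_\circ$ and the laws $P_w\oplus_\rho P_\circ$ with $w\in\mathcal G^d$. A cut at level $t$ takes $\tilde O(d_t)$ bits to describe, and $T\le d$. Both families therefore have log-cardinality $\tilde O(d)$.

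To handle the reuse of synthetic paths, draw all their Gaussian noise in advance. For each fixed $w\in\mathcal G^d$, this noise determines $m$ IID paths from $P_w$. Include all such $w$ in the union bound for part (c). The paths that the algorithm builds are those for $w=\hat w$. The proof of Lemma 3 thus gives (a)–(c), with $Q=P_{\hat w}$ in (c) and $d/m\le\eta=\tilde O(d/m)$.

Suppose that these conclusions hold, that no filter fails, and that $\varepsilon=\kappa+2\eta\le1$. For each level $t$, choose the index $j_t$ that maximizes the norm of the block-$t$ gradient of $F$ at $w^\circ$, measured in the inverse of the block-$t$ Hessian. Let $\zeta_t$ be the larger of that maximum and $3/\sqrt m$.

The chosen indices define a single rule in our family, and its Hessian is block diagonal. Applying (3) to this rule gives

$$
\sum_t\zeta_t^2\le9\varepsilon+9T/m\le18\varepsilon .
$$

In particular, $\zeta_t\le5$. Lemmas 1 and 2 apply to each block, and later levels do not change which paths accept step $t$. Summing the conclusion of Lemma 2 over the blocks yields

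$$
L_\rho(\hat w)\le L_\rho(w^\circ)+136\varepsilon .
$$

By (a), $h^2(P,P_{\hat w}\oplus_\rho P_\circ)\le137\varepsilon$.

The sets of paths affected by different cuts are disjoint. The choice of thresholds therefore gives

$$
\hat Q(U_{\rm re})\le\hat P(U_{\rm re})/G,\qquad\hat P(U_{\rm sy})\le\hat Q(U_{\rm sy})/G .
$$

So inequality (10) in the proof of Lemma 4 holds, and the rest of that proof gives $\hat P(\rho<T)=O(\varepsilon)$. Steps 4 and 5 of the proof of Theorem 1 now give the error bound. Level $t$ takes $\tilde O(1)$ rounds with messages of size $\tilde O(d_t)$, which gives the communication bounds. ∎

**Remark 4.** The term $d/m$ cannot be improved beyond logarithms, even centrally. Take $T=1$, $\beta_1=1$, $\mu_0=0$ and $\Gamma_0=\Phi_0=I$. The model is then the Gaussian location family, whose classical minimax squared Hellinger risk is of order $d/m$ for $m\ge d$.

## VI. Comparison with the Baselines

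We report no experiments. Instead, we prove that three of the baselines in [1] cannot match Theorem 1. The construction embeds the standard chain objective, used for example in [10], in an exactly realizable diffusion model.

**Theorem 3.** *For all $d,m\ge2$, there are two instances satisfying Assumptions 1–3, with $N=D=T=2$, $\Lambda=2d^{3/2}$ and $\mathcal E^*=0$, that have the following property. Run FedAvg, FedProx or SCAFFOLD on the clients' empirical path losses, with any initialization, step sizes and numbers of local steps fixed in advance and common to both instances. After fewer than $d$ rounds, on at least one instance,*

$$
\mathbb E\,h^2(\lambda,\lambda_w)\ge\frac1{800d}.
$$

For $m=d^3$, FedDraft reaches error $\tilde O(d^{-2})$ on both instances in $O(\log^{10}d)$ rounds.

**Proof.** Take $\beta_2=1$, $\beta_1=\beta$ and $\lambda=\mathcal N(0,\operatorname{diag}(1,\beta))$, with $\beta$ small. The path law is Gaussian. Choose $\Gamma_0,\Gamma_1$ to be the square roots of its conditional covariances. In particular, $\Gamma_1^2=\operatorname{diag}(\beta,\beta/(2-\beta))$.

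Split $\mathbb R$ into intervals $I_1,\dots,I_d$ of equal standard Gaussian mass. In the interior of $I_j$, choose a compact interval $I_j'$ of mass $1/(2d)$. In this proof, $w_j$ denotes a scalar coordinate and $w_0=0$. Let $\Phi_0=0$ and $\mu_0=0$. Set

$$
\Phi_1(x_1)w=(0,\;w_j-w_{j-1})
$$

when the first coordinate of $x_1$ lies in $I_j'$, and set $\Phi_1=0$ elsewhere.

The two instances have optima $w^\pm=\pm d\,(1,\dots,1)$. In each, let $\mu_1$ be the true conditional mean minus $\Gamma_1\Phi_1w^\pm$, so that $P_{w^\pm}=P$. We have $\|w^\pm\|=d^{3/2}$, $\|\Phi_1\|^2_{\rm op}\le2$ and $\mathbb E\sum_t\|y_t\|^2=4+d/2$. Hence Assumption 3 holds and $\mathcal E^*=0$.

Give client 1 the samples whose first coordinate lies in an odd-numbered interval, and give client 2 the others. Choose $\beta$ so small that both of the following hold.

- With probability at least $1/2$, noising moves no sample's first coordinate out of its interval $I_j$.
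- For every $j$, the first coordinates of $x_1$ and $x_2$ both lie in $I_j'$ with probability at least $0.9/(2d)$.

Run the algorithm on both instances with the same samples and randomness, and assume the first event. Each local loss is then a sum of terms on disjoint coordinate pairs $(w_{j-1},w_j)$. The instances differ only in the term $j=1$. In all three algorithms, local updates act separately on these pairs, and the server acts coordinatewise. By induction, after $l$ rounds all stored vectors agree between the two runs in coordinates greater than $l$.

After fewer than $d$ rounds, the two outputs therefore have the same $w_d$. For one sign, $|w_d-w_d^\pm|\ge d$. On that instance, some increment error

$$
\delta_j=(w_j-w_{j-1})-(w_j^\pm-w_{j-1}^\pm)
$$

has $|\delta_j|\ge1$. On $I_j'$, this shifts the generated second coordinate by at least $1/\sqrt2$ of its marginal standard deviation.

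Consider the event that the first output coordinate lies in $I_j'$ and the second has the sign of $\delta_j$. Its probability is $1/(4d)$ under $\lambda$, and at least $0.76\cdot0.9/(2d)>1/(3d)$ under $\lambda_w$. Thus

$$
h^2(\lambda,\lambda_w)\ge\frac{(3^{-1/2}-1/2)^2}{d}\ge\frac1{200d}.
$$

The expected errors on the two instances therefore sum to at least $1/(400d)$. ∎

## VII. Conclusion

For affine denoisers, the ability to generate data provably reduces the communication needed for federated training. The generated data need not be accurate, because a failure to precondition yields an improvement of the generator. FedDraft uses this to learn the pooled distribution in polylogarithmically many rounds under any partition. With separate heads, FedDraft+ reaches the centralized rate with total communication close to one model upload per client.

The bounds are informative when the variational gap is small and $m$ exceeds $Nd$ (or $d$, for FedDraft+) by logarithmic factors. They do not cover end-to-end training of a nonlinear U-Net or partial participation, and they give no formal privacy guarantee. We also leave open whether the rate $\tilde O(d/m)$ and a polylogarithmic number of rounds can be achieved together for many clients.

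## Appendix: Proofs of Lemmas 1–4

### A. Proof of Lemma 1

Cuts only decrease $H_{\pi'}(\rho)$, so the hypothesis persists throughout the call. It implies $\|W\|_{\rm op}^2\le1/\nu$.

Consider one iteration, and let $V_0$ be $V$ before rounding. Then $\|V_0\|_{H_{\pi'}(\rho)}\le1$, and its entries are at most $\nu^{-1/2}\le M$ in absolute value. By (2), $\|V\|_{H_{\pi'}(\rho)}\le2$. Hence

$$
S\le\Lambda^2\|V\|_F^2\le4\Lambda^2/\nu\le2^b,
$$

so the threshold $2^b$ qualifies.

Let $\rho'$ be the new rule. The score of a path under $\rho'$ is at most $\min(S,\theta)$. With sums over dyadic $\theta'\ge1$,

$$
\min(S,\theta)\le1+\sum_{\theta'<\theta}\theta'\mathbf 1\{S>\theta'\},\qquad\sum_{\theta'}\theta'\mathbf 1\{S>\theta'\}\le2S .
$$

By the minimality of $\theta$, it follows that $\mathbb E_\pi\min(S,\theta)\le1+2G\,\mathbb E_{\pi'}S$. Adding the ridge term gives

$$
\|V\|^2_{H_\pi(\rho')}\le1+2G\|V\|^2_{H_{\pi'}(\rho)}\le9G .
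$$

By (2), $\|V_0\|^2_{H_\pi(\rho')}\le16G$. With $A'=W^\top H_\pi(\rho')W\preceq A$, this reads

$$
\operatorname{tr}(Z^\top A^kA'A^kZ)\le16G\operatorname{tr}(Z^\top A^{2k}Z).\tag{7}
$$

Although $A'$ depends on $Z$, the matrix $A^kA'A^k$ is a partial sum of $mT+1$ positive semidefinite matrices that are fixed before $Z$ is drawn. There is one for each path and step, and one for the ridge. For a fixed unit vector $v$, the chi-squared tail bound gives $\|Z^\top v\|^2\in[1/2,3/2]$ except with probability $2e^{-r/32}$. Apply this to an eigenbasis of each of those matrices and of $A^{2k}$. Except with probability $2(mT+2)d\,e^{-r/32}$, (7) implies

$$
\operatorname{tr}(A^{2k}A')\le48G\operatorname{tr}A^{2k}.
$$

Let $(a_i,v_i)$ be orthonormal eigenpairs of $A'$. Jensen's inequality gives $v_i^\top A^{2k}v_i\ge(v_i^\top Av_i)^{2k}\ge a_i^{2k}$. Therefore $\operatorname{tr}(A')^{2k+1}\le\operatorname{tr}(A^{2k}A')$, as in [20].

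Let $\phi$ and $\phi'$ be the Schatten $(2k+1)$-norms of $A$ and $A'$. Since $d^{1/(2k+1)}\le2$, Hölder's inequality gives $\operatorname{tr}A^{2k}\le2\phi^{2k}$. Thus $(\phi')^{2k+1}\le96G\phi^{2k}$, or equivalently

$$
\log_2\frac{\phi'}{96G}\le\frac{2k}{2k+1}\log_2\frac\phi{96G}.
$$

Initially $\phi\le4\Lambda^2/\nu\le2^b$. After $n$ iterations, the logarithm is at most $be^{-n/(2k+1)}\le1$. Hence $\|A\|_{\rm op}\le192G\le\gamma/2$. A union bound over the iterations completes the proof. ∎

### B. Proof of Lemma 2

Consider one pass. The first filter meets its hypothesis by the definition of $B$. After it,

$$
\Psi=\gamma^{-1}B^{-1/2}HB^{-1/2}\quad\text{satisfies}\quad0\prec\Psi\preceq\tfrac12I,
$$

so $E=(I-\Psi)^R$ is invertible. For $a\in[0,1]$, we have $a(1-a)^{2R}\le1/(2R)$. Thus

$$
4\gamma\,EB^{-1/2}HB^{-1/2}E=4\gamma^2E\Psi E\preceq I.\tag{8}
$$

This is the hypothesis of the second filter. Let $B'\preceq B$ be the value of $H_{\hat Q}(\rho)$ after that filter. Lemma 1 gives

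$$
EB^{-1/2}B'B^{-1/2}E\preceq\tfrac18I.\tag{9}
$$

Let $\Delta$ and $\Delta'$ be the values of $w-w^\circ$ before and after the pass. Let $w^\circ+\Delta^*$ minimize the objective in line 2 of Algorithm 2, so that $\|\Delta^*\|_H\le\zeta$. The gradient steps give

$$
\Delta'=B^{-1/2}EB^{1/2}\Delta+B^{-1/2}(I-E)B^{1/2}\Delta^* .
$$

The matrix $I-E$ commutes with $\Psi$, and $(I-E)^2$ is bounded above by both $I$ and $R\Psi$. The second term therefore has $H$-norm at most $\zeta$ and $B$-norm at most $\sqrt{R/\gamma}\,\zeta=\sqrt{2\gamma}\,\zeta$. Bounding the first term by (9) and (8), respectively,

$$
\|\Delta'\|_{B'}\le\tfrac12\|\Delta\|_B+\sqrt{2\gamma}\,\zeta,\qquad\|\Delta'\|_H\le\frac{\|\Delta\|_B}{2\sqrt\gamma}+\zeta .
$$

The matrix $B'$ is the matrix $B$ of the next pass, so the first inequality can be iterated even though the norm changes. Initially $\|\Delta\|_B\le\sqrt2\,\Lambda^2$. At the start of the last pass,

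$$
\|\Delta\|_B\le2^{1-b}\sqrt2\,\Lambda^2+2\sqrt{2\gamma}\,\zeta\le3\sqrt\gamma\,\zeta .
$$

The second inequality now gives $\|\Delta'\|_H\le2.5\zeta$. In particular, $\|w\|\le\Lambda+2.5\zeta/\sqrt\nu\le M$.

For the returned rule, $H_{\hat P}(\rho)\preceq H$. By (2), the rounded output satisfies $\|w-w^\circ\|_{H_{\hat P}(\rho)}\le3\zeta$. Expanding the quadratic $F_\rho$ at $w^\circ$ gives

$$
F_\rho(w)-F_\rho(w^\circ)\le\zeta\cdot3\zeta+\tfrac12(3\zeta)^2=7.5\,\zeta^2 .
$$

This proves the lemma. ∎

### C. Proof of Lemma 3

(a) For a fixed $Q$, independence of the paths gives

$$
\mathbb E\,e^{-m\widehat{\mathcal E}(Q)/2}=\big(1-h^2(P,Q)/2\big)^m\le e^{-mh^2(P,Q)/2}.
$$

By Markov's inequality and a union bound, (a) holds with probability at least $1-1/m$ if $\eta\ge2\log(m|\mathcal Q|)/m$.

(b) Fix $\rho$, and write $g=\nabla L_\rho(w^\circ)$ and $H=H_{\hat P}(\rho)$. For a fixed vector $\Delta$, the likelihood ratio of the $m$ paths under $P_{w^\circ+\Delta}\oplus_\rho P_\circ$ against $P$ has expectation at most $1$. It equals

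$$
\exp\Big(-m\kappa-mg^\top\Delta-\tfrac m2\Delta^\top(H-\nu I)\Delta\Big).
$$

Integrating over $\Delta\sim\mathcal N(0,(m\nu)^{-1}I)$ gives

$$
\mathbb E\Big[\det(H/\nu)^{-1/2}\exp\big(-m\kappa+\tfrac m2\|g\|^2_{H^{-1}}\big)\Big]\le1 .
$$

We have $\det(H/\nu)\le2^{bd}$. By Markov's inequality and a union bound, (b) holds with probability at least $1-1/m$ if $\eta\ge(bd+\log(m|\mathcal R|))/m$.

(c) For a fixed event $U'$, the binomial Chernoff bound and the inequality $\mathrm{KL}\ge h^2$ give

$$
\Pr\big(|\hat P(U')^{1/2}-P(U')^{1/2}|>\sqrt\eta\big)\le2e^{-m\eta}.
$$

Conditional on the history before a call to Correct, its synthetic paths are IID from $Q$, so the same bound applies to them. A union bound over the $3|\mathcal R|$ events and the $O(\mathsf L^2)$ calls requires only $\eta=\tilde O(d/m)$.

(d) This follows from Assumption 3 and Markov's inequality.

Taking $\eta$ to be the largest of these requirements and $N/m$ proves the lemma. ∎

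### D. Proof of Lemma 4

A cut lowers the current rule exactly on its event $\{S>\theta\}$, and this event is contained in the final set $U$. For a real cut, the choice of threshold gives $\hat Q(S>\theta)\le\hat P(U)/G$. There are $bn=G/100$ real cuts, and their events cover $U_{\rm re}$. Hence $\hat Q(U_{\rm re})\le\hat P(U)/100$. In the same way, $\hat P(U_{\rm sy})\le\hat Q(U)/100$. With $s=\hat P(U)+\hat Q(U)$,

$$
\hat Q(U_{\rm re})+\hat P(U_{\rm sy})\le s/100.\tag{10}
$$

Since $U_{\rm re}$ and $U_{\rm sy}$ partition $U$, it follows that $\hat P(U_{\rm re})+\hat Q(U_{\rm sy})\ge0.99s$. One of the two events, call it $U'$, therefore has mass at least $0.49s$ under one empirical distribution and at most $0.01s$ under the other. By Lemma 3(c),

$$
0.6\sqrt s\le\big|P(U')^{1/2}-Q(U')^{1/2}\big|+2\sqrt\eta .
$$

For every $t$, the event $U'\cap\{\rho=t\}$ is determined by $x_0,\dots,x_t$. So $U'$ has the same probability under $Q$ and under $Q\oplus_\rho P_\circ$. The first term on the right is thus at most $h(P,Q\oplus_\rho P_\circ)$. Squaring gives

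$$
\hat P(U)\le s\le6\,h^2(P,Q\oplus_\rho P_\circ)+23\eta .
$$

This proves the lemma. ∎
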